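\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Limits of Utility-Free Design under Rational Inattention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Engh (2025) shows that a designer who does not know utility can help a rationally inattentive agent by resetting ambient exposure to observed choice shares. This paper determines how far deterministic procedures that observe only unconditional shares can improve on that rule. With $n$ characteristics, $T$ rounds, and cost parameters $\eta\in(0,1]$ and $\lambda>0$, repeating the rule leaves a welfare loss of at most $\eta\lambda\log n/(T+1)$. No procedure improves this guarantee by more than $\lambda(2\log\log n+11)$. For fixed $\eta$, the rule is therefore asymptotically minimax, including its constant, when $T=o(\log n/\log\log n)$. Over long horizons it can be beaten. For fixed and known $\eta$, and $n$ at least a suitable power of $T$, the minimax loss is of order $\lambda/T^2$ up to factors polynomial in $\log n$.
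\end{abstract}

\section{Introduction}

A platform with a large catalog usually knows how often it displays each product and how often each is chosen. It knows much less about why. A product may sell well relative to its exposure because a few customers want it badly, or because most customers would prefer it if they could find it. More exposure achieves little in the first case and a great deal in the second. The platform can tell the cases apart by changing its display, but each change takes time, and it cannot promote every product at once.

Engh (2025) gives such a designer a simple instruction. In his model an agent pays $\eta\lambda$ per nat to filter characteristics out of an ambient distribution $\phi$, and $\lambda$ per nat to match them to a state. If her unconditional choice shares are $p$, then replacing $\phi$ by $p$ never lowers her welfare, whatever her utility. I call this the \emph{share rule}. His result does not say whether a more sophisticated designer, with the same kind of data, could do much better.

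This paper compares the share rule with all deterministic procedures that set exposure for $T$ rounds, observe the exact shares each time, and then commit to a final exposure. Let $L_\eta(n,T)$ be the smallest worst-case welfare loss that such a procedure can achieve with $n$ characteristics.

The first result is that, for every $\eta\in(0,1]$,
\[
\frac{\eta\log n}{T+1}-2\log\log n-11
\;\le\;\frac{L_\eta(n,T)}{\lambda}\;\le\;\frac{\eta\log n}{T+1},
\]
where the upper bound is the guarantee of the share rule. When the catalog is large and rounds are few, no use of past shares improves on the leading term, and this includes structural estimation. The reason is that rare states with intense preferences can imitate a broadly valuable characteristic exactly, for as long as its exposure stays small.

The second result is a lower bound for long horizons, and the third is a rule that nearly attains it. For fixed $\eta$, both are of order $1/T^2$ up to logarithms, whereas the share rule can lose order $1/T$. The bounds are closest at $\eta=1$. There, for absolute constants $c,C>0$ and $\log n\le T\le n^{1/C}$,
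\[
c\left(\frac{\log n}{T\log T}\right)^2\le\frac{L_1(n,T)}{\lambda}\le C\left(\frac{\log n}{T}\right)^2 .
\]
At this endpoint the share rule thus stops being optimal after about $\log n$ rounds.

The model extends the Shannon framework of Sims (2003) and Mat\v ejka and McKay (2015). At $\eta=1$ the share rule is a classical iteration. It is Blahut's (1972) rate-distortion algorithm, Cover's (1984) portfolio algorithm, and the EM algorithm for mixture weights. Zamir and Rose (2001) interpret it as adapting a codebook to observed selections. Its $\log n/T$ guarantee follows from known arguments (Csisz\'ar and Tusn\'ady 1984; Chen and Teboulle 1993; Zhao 2023), and I claim no novelty for that bound.

The closest lower bounds concern relatively smooth convex functions. Dragomir, Taylor, d'Aspremont, and Bolte (2022) show that the rate $1/T$ cannot be improved for a general Bregman geometry. A preprint of Aguirre and Ostrovskii (2026), which I cite from memory, does so for the entropy geometry. Their hard functions need not come from a choice model, and Theorem~\ref{th:fast} shows that their conclusion fails here over long horizons. Hanzely, Richt\'arik, and Xiao (2021) observe $1/T^2$ convergence in related problems and certify it after the fact. To my knowledge, the lower bounds below and the $1/T^2$ guarantee with logarithmic dependence on $n$ are new even at $\eta=1$. The proofs borrow the resisting oracle of Nemirovski and Yudin (1983), the quadratic chain of Nesterov (2004), and the optimistic averaging scheme of Cutkosky (2019) and Joulani, Raj, Gy\"orgy, and Szepesv\'ari (2020).

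Section~\ref{sec:model} states the design problem, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:fast} constructs the faster rule.

\section{Model}\label{sec:model}

\subsection{A designer who observes only shares}

Fix a set $X$ of $n\ge3$ characteristics, $\eta\in(0,1]$, and $\lambda>0$. An \emph{environment} consists of a finite state set, a prior $\mu$, and a finite utility $u(x,\theta)$. At exposure $\phi\in\Delta X$, welfare is the value of Engh's reduced problem
\[
V(\phi)=\max_{P:\,P_\theta=\mu}\bigl\{\E_P[u(\xi,\theta)]-\eta\lambda\KL(P_\xi\Vert\phi)-\lambda I_P(\xi;\theta)\bigr\}.
\]
Characteristics with zero exposure are never chosen. I use two results from Engh (2025). First, the optimum is unique, and it is the only policy with full support on the exposed characteristics that satisfies
\begin{equation}\label{eq:logit}
p(x\mid\theta)\propto\phi(x)^\eta p(x)^{1-\eta}e^{u(x,\theta)/\lambda},
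\qquad p(x)=\sum_\theta\mu(\theta)p(x\mid\theta)
\end{equation}
(his Theorem 5 and Proposition 6). Second, $V(p)\ge V(\phi)$ (his Proposition 8).

In each of $T$ rounds, a \emph{procedure} chooses an exposure and observes the resulting vector $p$. It then chooses a final exposure $\phi^{\rm out}$. Every choice is a deterministic function of $(n,T,\eta,\lambda)$ and earlier observations. With $V^*=\max_\phi V(\phi)$, define
\[
L_\eta(n,T)=\inf_{\text{procedures}}\ \sup_{\text{environments}}\ \bigl[V^*-V(\phi^{\rm out})\bigr].
\]
Experimentation is free and shares are observed without error, both of which favor the designer.

\subsection{Reduction to effective exposure}

Identify each state with the positive vector $a=e^{u(\cdot,\theta)/\lambda}$. An environment is then a finite list of positive vectors with masses summing to one. For nonzero $w\in\R^X_+$, let
\[
f(w)=\E\log\ip aw,\qquad G(w)=\nabla f(w)=\E\frac{a}{\ip aw},\qquad f^*=\max_{\Delta X}f .
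\]
Operations and inequalities on vectors are coordinatewise, and $e_x$ is a unit vector. Write $|w|=\sum_xw(x)$, $\hat w=w/|w|$, and $\kappa=(1-\eta)/\eta$. The function $f$ is concave, $G$ is decreasing and homogeneous of degree $-1$, and $wG(w)$ is a probability vector. Constants in $O(\cdot)$ are absolute.

\begin{lemma}[Effective exposure]\label{lem:eff}
Let $p$ be the shares at $\phi$, and call $w=\phi^\eta p^{1-\eta}$ the effective exposure.
\begin{enumerate}
\item[(i)] $p=wG(w)$ and $w=\phi\,G(w)^\kappa$. Any other environment with the same gradient at $w$ returns the same shares at $\phi$.
\item[(ii)] $V(\phi)=\lambda f(w)\ge\lambda f(\phi^\eta q^{1-\eta})$ for every $q\in\Delta X$ with the same support as $\phi$.
\item[(iii)] $\lambda f(\phi)\le V(\phi)\le\lambda f(\hat w)$. Hence $V^*=\lambda f^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) restates the characterization \eqref{eq:logit}. The cost of any policy with marginal $p$ is
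\[
\lambda\,\E\log\frac{p(\xi\mid\theta)}{\phi(\xi)^\eta p(\xi)^{1-\eta}} .
\]
Substituting \eqref{eq:logit} gives $V(\phi)=\lambda f(w)$. Replacing $p$ by $q$ in the denominator adds $(1-\eta)\lambda\KL(p\Vert q)\ge0$ to the cost. The modified problem is a logit problem with value $\lambda f(\phi^\eta q^{1-\eta})$, which proves (ii). For (iii), take $q=\phi$, and note that $|w|\le1$ by H\"older's inequality.
\end{proof}

\subsection{Repeating the share rule}

Let $\phi^0$ be uniform, and let $\phi^{k+1}$ be the shares observed at $\phi^k$.

\begin{proposition}[The benchmark]\label{prop:share}
In every environment, $V^*-V(\phi^T)\le\eta\lambda\log n/(T+1)$. In some environment, $V^*-V(\phi^T)\ge\eta\lambda/(8(T+1))$.
\end{proposition}

\begin{proof}
Let $w^*$ maximize $f$ on $\Delta X$, so that $G_x(w^*)=1$ on its support. Jensen's inequality with weights $\mu(a)a(x)/\ip a{w^*}$ gives, for every $w$,
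\[
\sum_xw^*(x)\log G_x(w)\ge\E\log\frac{\ip a{w^*}}{\ip aw}=f^*-f(w).
\]
The effective exposure $w^k$ at $\phi^k$ satisfies $G(w^k)=(\phi^{k+1}/\phi^k)^\eta$. Summing over $k=0,\dots,T$ gives $\sum_k[V^*-V(\phi^k)]\le\eta\lambda\log n$. The last summand is the smallest, which proves the first claim.

For the second, take one state. Give $\lceil n/2\rceil$ characteristics utility $-\eta\lambda/(T+1)$ and the rest utility zero. Then $p\propto\phi e^{u/(\eta\lambda)}$ and $V(\phi)=\eta\lambda\log\sum_x\phi(x)e^{u(x)/(\eta\lambda)}$. After $T$ rounds the inferior characteristics retain exposure at least $1/(1+e)$. The loss is at least $\eta\lambda(1-e^{-1/(T+1)})/(1+e)\ge\eta\lambda/(8(T+1))$.
\end{proof}

\section{Lower Bounds and Implications}\label{sec:lower}

An adversary will answer the designer's experiments and fix the environment only afterwards. Because the procedure is deterministic, it makes the same choices in any fixed environment that reproduces the answers. The difficulty is that demand is analytic in exposure and is observed exactly, so approximate imitation is not enough.

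\subsection{Concealing a valuable characteristic}

Write $k_b(\rho)=(1+\rho/b)^{-1}$ and $k_\infty=1$. This is the marginal value of exposure $\rho$ in a state whose demand saturates at scale $b$. The next lemma says that, at small exposures, states that saturate early can reproduce a state that saturates late.

\begin{lemma}[Interpolation]\label{lem:interp}
Let $0<\epsilon\le1/12$. Let $b_1,\dots,b_r>0$ satisfy $b_i\le\epsilon b_{i+1}$, and let $\rho_1,\dots,\rho_r>-b_1$ satisfy $|\rho_i|\le\epsilon b_i$. For each $B\in(b_r,\infty]$, some function $\sum_{j\le r}c_jk_{b_j}$ agrees with $k_B$ at $\rho_1,\dots,\rho_r$ and has
\[
|c_j|\le(1+4\epsilon)(3\epsilon)^{r-j}.
\]
\end{lemma}

\begin{proof}
Reading fractions that contain $B$ as one when $B=\infty$, set
\[
Q(\rho)=k_B(\rho)\prod_{i\le r}\frac{\rho-\rho_i}{\rho+b_i}\cdot\frac{B-b_i}{B+\rho_i}.
\]
The rational function $k_B-Q$ vanishes at infinity and has no pole at $-B$. It therefore equals some $\sum_jc_jk_{b_j}$, and $Q(\rho_i)=0$ gives the required agreement. Taking residues,
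\[
|c_j|=\frac{B}{B+\rho_j}\cdot\frac{b_j+\rho_j}{b_j}\prod_{i\ne j}\frac{B-b_i}{B+\rho_i}\cdot\frac{b_j+\rho_i}{|b_j-b_i|}.
\]
The fractions containing $B$ have product at most $1/(1-\epsilon)$. Each remaining factor with $i>j$ is at most $2\epsilon/(1-\epsilon)\le3\epsilon$. The rest have product at most
\[
\prod_{l\ge1}\frac{1+\epsilon^l}{1-\epsilon^l}\le\Bigl(\frac{1-\epsilon}{1-2\epsilon}\Bigr)^2 .
\]
Finally, $(1-\epsilon)/(1-2\epsilon)^2\le1+4\epsilon$.
\end{proof}

The adversary uses the following setting. Fix integers $\tau,d,H\ge1$ and reals $R\ge1/2$ and $\delta\in(0,1/2]$ with
\begin{equation}\label{eq:H}
H\ge6\tau\delta^{-2}(36R\tau)^{1/\eta}.
\end{equation}
Take sets $S_0\subset Y\subset X$ with $|S_0|=dH^\tau$. Take an environment $\mu_0$ in which every state satisfies $a(x)\le2a(x')$ for $x,x'\in S_0$. One state $\bar a$, the \emph{host}, has mass $\bar\mu>0$ and satisfies $\bar a\ge1/2$ on $Y$. For each $x\in S_0$, let $v^x$ be a vector supported on $Y$ with $\|v^x-e_x\|_\infty\le1/|S_0|$, and put
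\[
\rho_x(w)=\ip{v^x}w/\ip{\bar a}w .
\]

\begin{lemma}[Concealment]\label{lem:hide}
The adversary can answer any $\tau$ adaptively chosen exposures, producing effective exposures $w^1,\dots,w^\tau$ and sets $S_0\supset S_1\supset\dots\supset S_\tau$, so that the following hold.
\begin{enumerate}
\item[(a)] $S_1$ depends only on the first exposure. The first answer comes from the environment $\mu_1$ that moves mass $\bar\mu R_1b_1$ from $\bar a$ to $\bar a+v^x/b_1$ for each $x\in S_1$. Here $b_1>0$ and $R_1\in[R,(1+\delta)R]$ depend only on the numerical parameters.
\item[(b)] $|S_\tau|=d$, and $|\rho_x(w^\tau)|\le1/(6R)$ for $x\in S_\tau$.
\item[(c)] Let $h$ be either $Rv^x$ for some $x\in S_\tau$, or a combination $\sum_{x\in S_\tau}c_xv^x$ with $|c_x|\le R$ that is orthogonal to $w^1,\dots,w^\tau$. Suppose $\bar a+h>0$. Then some environment reproduces all $\tau$ answers, keeps the non-host states of $\mu_0$, and puts mass $(1-\delta)\bar\mu$ on $\bar a+h$.
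\item[(d)] If the first exposure vanishes on $Y$, the environment in (c) has the same gradient as $\mu_1$ at every $w$ orthogonal to all the $v^x$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $S_r$ will have $dH^{\tau-r}$ members. Define
\[
\epsilon=\frac{\delta}{12\tau},\qquad \Lambda=36R\tau,\qquad
b_r=\frac{6\Lambda^\kappa}{\epsilon|S_{r-1}|},\qquad R_r=R(1+7\epsilon)^{\tau+1-r}.
\]
Then $R_1\le(1+\delta)R$. By \eqref{eq:H}, $b_{r+1}/b_r=H\ge1/\epsilon$ and $b_\tau\le12\delta/\Lambda\le1/(6R)$.

\emph{The strategy.} The adversary maintains coefficients $c_{xj}$, initially zero. The current environment moves mass $\bar\mu c_{xj}b_j$ from the host to the \emph{niche state} $\bar a+v^x/b_j$. If $G_0$ is the gradient of $\mu_0$, the current gradient is
\begin{equation}\label{eq:slope}
G(w)=G_0(w)+\bar\mu\sum_x\sigma_x(\rho_x(w))\nabla\rho_x(w),
\qquad \sigma_x=\sum_jc_{xj}k_{b_j}.
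\end{equation}
In round $r$, let $S_r$ consist of the least exposed members of $S_{r-1}$, with ties broken in a fixed order. For each $x\in S_r$, add $R_rk_{b_r}$ to $\sigma_x$. Then subtract $R_r$ times the interpolant of $k_{b_r}$ at $\rho_x(w^1),\dots,\rho_x(w^{r-1})$ from Lemma~\ref{lem:interp}. Nothing is subtracted when $r=1$. By \eqref{eq:slope} and Lemma~\ref{lem:eff}(i), earlier answers are unchanged. Answer round $r$ from the resulting environment.

We check by induction on $r$ that this is a valid environment and that
\begin{equation}\label{eq:small}
|\rho_x(w^r)|\le\epsilon b_r\qquad\text{for }x\in S_r .
\end{equation}
Since always $\rho_x\ge-2/|S_0|>-b_1$, inequality \eqref{eq:small} for earlier rounds justifies the use of Lemma~\ref{lem:interp}.

\emph{Validity.} For $x\in S_j$, the coefficient $c_{xj}$ is created with value $R_j$. Later rounds change it by at most
\[
\sum_{i\ge1}R_j(1+7\epsilon)^{-i}(1+4\epsilon)(3\epsilon)^{i-1}=R_j .
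\]
Thus $0\le c_{xj}\le3R$. The fraction of the host's mass that has been moved is at most
\[
\sum_{j\le\tau}3R|S_j|b_j=\frac{6\tau\Lambda^{1/\eta}}{\delta H}\le\delta .
\]
Each niche state is the sum of a spike $e_x/b_j$ and a vector between $\bar a/2$ and $3\bar a/2$, so it is positive.

\emph{Survivors have small effective exposure.} Let $x,x'\in S_0$. Apart from spikes, every state has $a(x)\le6a(x')$. Spikes contribute at most $6R\tau\bar\mu/\ip{\bar a}w$ to $G_x(w)$. The host contributes at least $\bar\mu/(4\ip{\bar a}w)$ to $G_{x'}(w)$. Hence
\[
G_x\le(6+24R\tau)G_{x'}\le\Lambda G_{x'} .
\]
Since $w=\phi G^\kappa$, we get $w^r(x)\le\Lambda^\kappa w^r(x')$ for $x\in S_r$ and $x'\in S_{r-1}\setminus S_r$. There are at least $|S_{r-1}|/2$ such $x'$, and $\ip{\bar a}{w^r}\ge w^r(Y)/2$. Therefore
\[
|\rho_x(w^r)|\le\frac{4\Lambda^\kappa}{|S_{r-1}|}+\frac2{|S_0|}\le\epsilon b_r .
\]
This completes the induction and proves (a) and (b).

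\emph{The final move.} Transfer mass $(1-\delta)\bar\mu$ from $\bar a$ to $\bar a+h$. If $h=Rv^x$, this adds $(1-\delta)Rk_{1/R}$ to $\sigma_x$ in \eqref{eq:slope}. In the other case, at points orthogonal to $h$, it has the effect of adding $(1-\delta)c_xk_\infty$ to each $\sigma_x$. Cancel these terms at $w^1,\dots,w^\tau$ by subtracting their interpolants. Their multipliers are at most $R=R_{\tau+1}$ in absolute value, so the validity bounds still apply and the host's remaining mass is nonnegative. This proves (c).

If the first exposure vanishes on $Y$, then $\rho_x(w^1)=0$. Every step after the first then preserves $\sigma_x(0)$, which proves (d).
\end{proof}

\subsection{Few rounds}

\begin{theorem}[Optimality of the share rule]\label{th:short}
For all $n\ge3$, $T\ge0$, and $\eta\in(0,1]$,
\[
\frac{\eta\log n}{T+1}-2\log\log n-11\le\frac{L_\eta(n,T)}\lambda\le\frac{\eta\log n}{T+1}.
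\]
In particular, if $\eta$ is fixed, $n\to\infty$, and $T=o(\log n/\log\log n)$, then $L_\eta(n,T)\sim\eta\lambda\log n/(T+1)$.
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop:share}. For the lower bound, put $\tau=T+1$ and $\ell=(\log n)/\tau$. We may assume $\ell\ge1$, since the bound is otherwise negative. Set
\[
d=1,\qquad\delta=\frac1{2+\ell},\qquad H=\lfloor e^\ell\rfloor,\qquad
R=\frac1{36\tau}\Bigl(\frac{\delta^2H}{6\tau}\Bigr)^\eta .
\]
Then \eqref{eq:H} holds and $H^\tau\le n$. Because $H\ge e^\ell/2$ and $\tau/\delta\le3\log n$,
\begin{equation}\label{eq:R}
\eta\ell-2\log\log n-\log3888\le\log R\le\ell .
\end{equation}
If $R<1$, the claimed bound is again negative, so assume $R\ge1$.

Apply Lemma~\ref{lem:hide} with the single state $\bar a=\one$, with $Y=X$, and with $v^x=e_x$. Treat $\phi^{\rm out}$ as the exposure in round $\tau$, and let $w=w^\tau$. Let $x$ be the last survivor, and take the environment given by $h=Re_x$.

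Compare $\hat w$ with $(\hat w+e_x)/2$. In the state $\one+Re_x$, which has mass $1-\delta$, the inner product rises from at most $7/6$ to at least $R/2$. In every other state it falls by a factor of at most two. By Lemma~\ref{lem:eff}(iii),
\[
\frac{V^*-V(\phi^{\rm out})}\lambda\ge(1-\delta)\log\frac R3-\delta\log2\ge\log R-1-\log3 .
\]
Combine this with \eqref{eq:R} and $\log3888+1+\log3<11$.
\end{proof}

In this environment the agent almost always prefers the same characteristic, and the designer has only to find it. Each round narrows the candidates by a factor of about $n^{1/(T+1)}$. The eliminated candidates turn out to have owed their demand to rare states.

\subsection{Many rounds}

A single hidden characteristic is eventually found. To obtain a bound over long horizons, we make the designer search for many characteristics, one after another. Most of the gain arrives only when all of them are promoted together.

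\begin{theorem}[A bound for long horizons]\label{th:long}
There are absolute constants $c,C>0$ such that, for $\eta\in(0,1]$, $T\ge2$, and $n\ge T^{C/\eta}$,
\[
L_\eta(n,T)\ge c\lambda\min\Bigl\{1,\Bigl(\frac{\eta\log n}{T\log T}\Bigr)^2\Bigr\}.
\]
\end{theorem}

\begin{proof}
Take an integer $\tau\in[2,T]$ and set
\[
N=1+\Bigl\lceil\frac{T+1}{\tau-1}\Bigr\rceil\le\frac{5T}\tau,\qquad
\delta=\frac{10^{-6}}{N^2},\qquad\gamma=\frac1{2304N},\qquad R=\frac12,\qquad d=\tau+1 .
\]
Let $H$ be the least integer satisfying \eqref{eq:H}, and let $M=dH^\tau$. Partition $X$ into blocks $X_1,\dots,X_N$, each of size at least $2TM^2/\delta^2$. This is possible if $n\ge T^{C_0\tau/\eta}$, for an absolute constant $C_0$. We show that the loss is then at least $20\delta\lambda$. The theorem follows with $C=2C_0$ and $\tau=\min\{T,\lfloor\eta\log n/(C_0\log T)\rfloor\}$.

\emph{Construction.} With $X_0=X_N$, put $\beta_k=\one_{X_{k-1}}+\one_{X_k}+\one/N$. Fix $x_1\in X_1$ and let $h_1=e_{x_1}$. Start with the state $\beta_1+\gamma h_1$, of mass $1/N$. For each $k\ge2$, add two copies of $\beta_k$, each of mass $1/(2N)$.

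Phases $k=2,\dots,N$ each answer $\tau-1$ of the designer's exposures. We count $\phi^{\rm out}$ as exposure $T+1$ and pad the last phase arbitrarily. At the start of phase $k$, every state is constant on $X_k$. We also have a vector $h_{k-1}$, supported on $X_{k-1}$, that is orthogonal to the designer's earlier effective exposures. There are at most $T$ of these.

Let $\Pi$ be the orthogonal projection onto the span of their restrictions to $X_k$. Since $\sum_{x\in X_k}\|\Pi e_x\|_2^2\le T$, at least half of the block satisfies $\|\Pi e_x\|_2\le\delta/M$. Let $S_0$ consist of $M$ such characteristics. Put $Y=X_k$ and $v^x=e_x-\Pi e_x$. Each $v^x$ is orthogonal to the earlier effective exposures.

We run Lemma~\ref{lem:hide} with the dummy first exposure $e_{x_1}$, followed by the designer's next $\tau-1$ exposures. The dummy determines $S_1$ in advance. Let $D_k=\sum_{x\in S_1}v^x$, and form $\mu_0$ by replacing the two copies of $\beta_k$ with
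\[
a_k^\pm=\beta_k\pm\tfrac14h_{k-1}-\tfrac12R_1D_k .
\]
The host is $a_k^-$. Since $\|D_k-\one_{S_1}\|_\infty\le\delta$, the hypotheses of the lemma hold.

In $\mu_1$, the states that have replaced the two copies have mean $\beta_k$. Each also has the same inner product as $\beta_k$ with every earlier effective exposure. So $\mu_1$ has the old gradient at those points. By part (d), so does the environment at the end of the phase.

At the end of the phase, $d>\tau$ allows us to choose a nontrivial combination $h_k=\sum_{x\in S_\tau}c_xv^x$ orthogonal to the phase's effective exposures. Scale it so that $\max|c_x|=c_{x_k}=1$ for some $x_k$. It is orthogonal to the earlier effective exposures as well. Apply part (c) with $h=h_k/2$, which is allowed because $\|h_k\|_\infty\le1+\delta$ makes $a_k^-+h$ positive.

The final environment reproduces every answer. It is a mixture with weight $1-\delta$ on the following environment, whose objective we call $\bar f$. The state $\beta_1+\gamma h_1$ has mass $1/N$, and for $k\ge2$ each of the states
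\[
\beta_k-E_k\pm\tfrac14(h_{k-1}-h_k),\qquad E_k=\tfrac12R_1D_k-\tfrac14h_k,
\]
has mass $1/(2N)$. The vector $E_k$ is supported on $X_k$. From $\|v^x-e_x\|_\infty\le\delta/M$ and $1\le2R_1\le1+\delta$, we have
\[
E_k\ge-\delta,\qquad E_k(x_k)\le\delta,\qquad|h_k(x_k)-1|\le\delta .
\]

\emph{The loss.} Let $w^*$ be uniform on $x_1,\dots,x_N$. Then $\ip{\beta_k}{w^*}=3/N$, and so
\[
\bar f(w^*)\ge\log\frac3N+\frac\gamma{4N}-\delta .
\]
Let $w$ be the effective exposure at $\phi^{\rm out}$, and put $s_k=\ip{\beta_k}{\hat w}$ and $t_k=\ip{h_k}{\hat w}$. Then $s_k\ge1/N$, $\sum_ks_k=3$, $0\le t_1\le s_1$, and $t_N=0$. The two inner products at index $k\ge2$ have product at most $(1+\delta)^2s_k^2-(t_{k-1}-t_k)^2/16$. Hence
\[
\bar f(\hat w)\le\frac1N\sum_k\log s_k+2\delta+\frac{\gamma t_1}{Ns_1}
-\frac1{32N}\sum_{k\ge2}\frac{(t_{k-1}-t_k)^2}{s_k^2}.
\]
The first term is at most $\log(3/N)$. If some $s_k\ge6/N$, it falls short of this by at least $(1-\log2)/N$, which exceeds the third term. Otherwise, Cauchy--Schwarz and $t_N=0$ bound the last two terms by $\gamma t_1-t_1^2/1152\le288\gamma^2=\gamma/(8N)$. In both cases,
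\[
\bar f(w^*)-\bar f(\hat w)\ge\frac\gamma{8N}-3\delta\ge50\delta .
\]
Now move from $\hat w$ to $(\hat w+w^*)/2$. By concavity, $\bar f$ rises by at least $25\delta$. No remaining state loses more than $\log2$. Thus $f^*-f(\hat w)\ge25\delta(1-\delta)-\delta\ge20\delta$, and Lemma~\ref{lem:eff}(iii) completes the proof.
\end{proof}

Both constructions preserve the whole vector $G$ at each queried point. At $\eta=1$, the bounds therefore apply to any deterministic method that computes a log-optimal portfolio or maximum-likelihood mixture weights from gradient evaluations alone.

\section{A Faster Rule}\label{sec:fast}

Theorem~\ref{th:long} leaves room for a loss of order $1/T^2$. This section attains that order up to logarithms, so some restriction on the horizon in Theorem~\ref{th:short} is necessary. The designer needs to know $\eta$, but not $\lambda$, $\mu$, or $u$.

\subsection{Recovering marginal values from shares}

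At $\eta=1$, the shares at exposure $\hat y$ are $yG(y)$, so one round reveals the gradient at any positive $y$. When $\eta<1$, the agent's response moves the point at which the gradient is revealed. The designer can correct for this by guessing the response.

\begin{lemma}[Gradients from shares]\label{lem:grad}
Let $\eta<1$, $y>0$, and $\epsilon_0\in(0,1/2)$. The designer can find $yG(y)$ to within $\epsilon_0$ in $\ell_1$ using $O(\eta^{-1}\log^2(n/(\eta\epsilon_0)))$ rounds.
\end{lemma}

\begin{proof}
Given a positive guess $q\in\Delta X$, set exposure proportional to $y^{1/\eta}q^{-\kappa}$ and observe $p$. Effective exposure is proportional to $w_q=y(p/q)^{1-\eta}$. Define
\[
\mathcal E(q)=\frac{f(w_q)-f(y)}{1-\eta},
\]
which is nonnegative by Lemma~\ref{lem:eff}(ii). Consider the joint laws $\mu(a)a(x)w(x)/\ip aw$ for $w=w_q$ and $w=y$. Their relative entropy is at least that of their marginals on $X$, which gives
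\begin{equation}\label{eq:dp}
(1-\eta)\bigl[\KL(p\Vert q)-\mathcal E(q)\bigr]\ge\KL(p\Vert yG(y))\ge0 .
\end{equation}

Fix $\epsilon\in(0,1/2)$. Start with $q$ uniform, and update it to $q'=(1-\epsilon)\bar q+\epsilon\one/n$. Here $\bar q=p^\eta q^{1-\eta}/Z$, with $Z$ the normalizing constant. If $p'$ is the response to $q'$, then Jensen's and H\"older's inequalities give
\[
f(w_{q'})-f(w_q)\le\log\ip{G(w_q)}{w_{q'}}
=\log\Bigl[Z\sum_x\bar q\,(p'/q')^{1-\eta}\Bigr]\le Z-1+2(1-\eta)\epsilon .
\]
We use two standard scalar inequalities,
\[
\eta s+(1-\eta)t-s^\eta t^{1-\eta}\ge\eta(1-\eta)(\sqrt s-\sqrt t)^2,
\qquad r\log r-r+1\le(2+\log^+r)(\sqrt r-1)^2 .
\]
Since $p/q\le n/\epsilon$, they imply $1-Z\ge(1-\eta)\gamma\KL(p\Vert q)$ with $\gamma=\eta/(2+\log(n/\epsilon))$. Hence
\[
\mathcal E(q')\le\mathcal E(q)-\gamma\KL(p\Vert q)+2\epsilon .
\]

Stop when $\KL(p\Vert q)\le4\epsilon/\gamma$. Before then, $\mathcal E(q)>2\epsilon$ and, by \eqref{eq:dp}, $\mathcal E(q')\le(1-\gamma/2)\mathcal E(q)$. Initially $\mathcal E\le\log n$, so the process stops within $O(\eta^{-1}\log^2(n/\epsilon))$ rounds. By \eqref{eq:dp} and Pinsker's inequality, the last $p$ is within $\sqrt{8\epsilon/\gamma}$ of $yG(y)$. Take $\epsilon$ to be a sufficiently large absolute power of $\eta\epsilon_0/n$.
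\end{proof}

\subsection{Exposure with momentum}

The usual analysis of momentum needs a bound on curvature, and $f$ has no uniform one. We use instead the fact that $G$ is decreasing. If exposure is withdrawn slowly, no marginal value can rise quickly.

\begin{theorem}[An inverse-square guarantee]\label{th:fast}
For all $n\ge3$, $T\ge1$, and $\eta\in(0,1]$,
\[
L_1(n,T)=O\Bigl(\frac{\lambda\log^2(nT)}{T^2}\Bigr),
\qquad
L_\eta(n,T)=O\Bigl(\frac{\lambda\log^6(nT/\eta)}{\eta^2T^2}\Bigr).
\]
\end{theorem}

\begin{proof}
First count each gradient estimate as one round. Set
\[
c=10^{-3},\quad\omega=\frac1{nT^2},\quad\epsilon=\frac c{nT^3},\quad
J=\Bigl\lceil\frac4c\log\frac T\omega\Bigr\rceil,\quad m=14J,\quad\nu=\frac cm .
\]
If $T\le m$, Proposition~\ref{prop:share} gives a loss of $O(\lambda\log^2(nT)/T^2)$. So let $K=T-m>0$. For $0\le k\le K$, put $\alpha_k=\nu(m+k)$ and $A_k=cm+\alpha_1+\dots+\alpha_k$. Then
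\[
c\le\alpha_k\le T,\qquad\tfrac12\nu(m+k)^2\le A_k\le T\alpha_k,\qquad
\alpha_k^2/A_{k-1}\le3\nu,\qquad\alpha_k/A_{k-1}\le3/m .
\]

\emph{The rule.} Run the share rule for $m$ rounds. Let $y_0$ be the average of the $m$ effective exposures, plus $\omega\one$. Each $G_x$ is decreasing and log-convex, so
\[
G(y_0)\le(\phi^m/\phi^0)^{\eta/m}\le n^{1/m}\le\tfrac32,\qquad|y_0|\le1+T^{-2}.
\]
Let $F(y)=f(y)-|y|$ and $g_k=\nabla F(y_k)=G(y_k)-\one$. Let $\tilde g_k$ be any estimate with $\|\tilde g_k-g_k\|_\infty\le\epsilon/T$. Starting from $\zeta_0=y_0$, iterate
\[
z_k=\zeta_{k-1}e^{\alpha_k\tilde g_{k-1}},\qquad
y_k=\frac{A_{k-1}y_{k-1}+\alpha_kz_k}{A_k},\qquad
\zeta_k=\max\{\omega\one,\ \zeta_{k-1}e^{\alpha_k\tilde g_k}\}.
\]
Output $\hat y_K$. This uses $K$ estimates, since $\zeta_K$ is needed only in the analysis.

\emph{Step 1: marginal values stay small.} Put $Y_k=A_ky_k$. Homogeneity gives
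\begin{equation}\label{eq:U}
\Delta_k:=\alpha_k(g_k-g_{k-1})=\frac{\alpha_k^2}{A_{k-1}}G(y_{k-1})-U_k,
\qquad
U_k=\alpha_kA_k\,\E\frac{a\,\ip a{\alpha_kz_k}}{\ip a{Y_{k-1}}\ip a{Y_k}}\ge0 .
\end{equation}
We claim that $\alpha_kg_k\le c$ for all $k$. If this holds at $k-1$, then $g_{k-1}\le1$, and so
\begin{equation}\label{eq:rise}
-U_k\le\Delta_k\le6\nu-U_k,\qquad\alpha_kg_k\le\alpha_{k-1}g_{k-1}+7\nu-U_k .
\end{equation}
Suppose the claim first fails at time $k$, in coordinate $x$. Since $7\nu J=c/2$ and $\alpha_0g_0\le c/2$, we must have $k>J$ and $\alpha_jg_j(x)>c/2$ for $k-J\le j\le k$. Then $z_k(x)\ge\omega e^{cJ/4}\ge T$, and so $y_k(x)\ge1$. But $y_k(x)G_x(y_k)\le1$ now gives $g_k(x)\le0$, a contradiction.

The last argument also shows that $g_k(x)>0$ implies $z_k(x)<T$. In that case $\zeta_k(x)\le2T$, by \eqref{eq:rise}. Otherwise $\zeta_k(x)\le e^\epsilon\zeta_{k-1}(x)$. Thus $\zeta_k\le3T$ and $z_k\le6T$ throughout.

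\emph{Step 2: curvature grows slowly.} For $k\ge2$,
\[
\log\frac{z_k}{z_{k-1}}\le(c+\epsilon)+(\Delta_{k-1}+\nu g_{k-1})+2\epsilon\le c+7\nu+3\epsilon .
\]
Since $m\ge56/c$, it follows that $\alpha_kz_k\le e^{2c}\alpha_{k-1}z_{k-1}$. The vectors $Y_k$ increase with $k$, so \eqref{eq:U} yields
\[
U_k\le e^{3c}U_{k-1},\qquad Y_k\le3Y_{k-1}.
\]
For $k=1$ we have $z_1\le2y_0$, so $Y_1\le3Y_0$ and $U_1\le24\nu<1/6$.

\emph{Step 3: the key inequality.} Define
\[
\psi(s)=e^s-1-s,\qquad z_k^\circ=\zeta_{k-1}e^{\alpha_kg_{k-1}},\qquad
r=\frac{\ip a{y_{k-1}}}{\ip a{y_k}},\qquad B_k=\E[r-1-\log r].
\]
We show that
\begin{equation}\label{eq:key}
\sum_xz_k^\circ(x)\bigl[\psi(\Delta_k(x))-\psi(-\alpha_kg_{k-1}(x))\bigr]\le A_{k-1}B_k .
\end{equation}

First take a coordinate with $U=U_k(x)>1/6$, so that $k\ge2$. By \eqref{eq:rise}, $-U\le\Delta_k(x)\le0$, and hence $\psi(\Delta_k(x))\le U^2/2$. By \eqref{eq:rise} at $k-1$ and Step 2,
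\[
-\alpha_kg_{k-1}(x)\ge e^{-3c}U-2c\ge0.985\,U .
\]
For $s\ge0$ we have $\psi(s)\ge\frac12s^2(1+s/3)$, and $0.985^2(1+0.985/18)>1$. So this coordinate contributes at most zero to \eqref{eq:key}.

Next take a coordinate with $U_k(x)\le1/6$. Since $\Delta_k\le6\nu$ and $z_k^\circ\le e^\epsilon z_k$, it contributes at most $z_k(x)\Delta_k(x)^2$. Put $l=\ip a{z_k}/\ip a{y_k}$. Then
\[
\Delta_k(x)=\alpha_k\,\E\frac{a(x)(r-1)}{\ip a{y_{k-1}}},\qquad
U_k(x)=\frac{\alpha_k^2}{A_{k-1}}\,\E\frac{a(x)\,l}{\ip a{y_{k-1}}}.
\]
By Cauchy--Schwarz,
\[
\Delta_k(x)^2\le A_{k-1}U_k(x)\,\E\frac{a(x)(r-1)^2}{\ip a{y_{k-1}}\,l}.
\]
Multiply by $z_k(x)$ and sum. These coordinates contribute at most $\frac16A_{k-1}\E[(r-1)^2/r]$ in total. Step 2 gives $r\ge1/3$, and $r-1-\log r\ge(r-1)^2/(2\max\{1,r\})$. The total is therefore at most $A_{k-1}B_k$, which proves \eqref{eq:key}.

\emph{Step 4: the potential.} Let $w=w^*+\omega\one$, where $w^*$ maximizes $f$ on $\Delta X$. Put
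\[
D(z)=\sum_x\Bigl(w\log\frac wz-w+z\Bigr)\ge0,\qquad
\Phi_k=A_k[F(w)-F(y_k)]+D(\zeta_k).
\]
We have $F(y_{k-1})=F(y_k)+\ip{g_k}{y_{k-1}-y_k}-B_k$ and $F(w)\le F(y_k)+\ip{g_k}{w-y_k}$. So the first term of $\Phi$ rises at step $k$ by at most $\alpha_k\ip{g_k}{w-z_k}-A_{k-1}B_k$. Raising a coordinate of $z$ to the floor $\omega\le w(x)$ only lowers $D$. Therefore
\[
\Phi_k-\Phi_{k-1}\le\alpha_k\ip{g_k-\tilde g_k}w
+\sum_x\bigl[\zeta_{k-1}(e^{\alpha_k\tilde g_k}-1)-\alpha_kg_kz_k\bigr]-A_{k-1}B_k .
\]
Replace $\tilde g_k$ by $g_k$ and $z_k$ by $z_k^\circ$. By Step 1, this changes the right side by $O(\epsilon nT^2)=O(1/T)$. The sum then equals the left side of \eqref{eq:key}. Hence $\Phi_K\le\Phi_0+O(1)$.

By concavity, $F(w)-F(y_0)\le\ip{g_0}{w-y_0}\le2(n^{1/m}-1)+T^{-2}$. Together with $\zeta_0\ge\omega$, this gives $\Phi_0=O(\log(nT))$. Finally, $F(w)\ge f^*-1-T^{-2}$ and $F(y_K)\le f(\hat y_K)-1$. By Lemma~\ref{lem:eff}(iii),
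\[
\frac{V^*-V(\hat y_K)}\lambda\le\frac{\Phi_K}{A_K}+\frac1{T^2}=O\Bigl(\frac{\log^2(nT)}{T^2}\Bigr).
\]

At $\eta=1$ each gradient takes one round, which proves the first bound. For $\eta<1$, note that $y_k\ge A_0y_0/A_k\ge\omega/T^2$. Lemma~\ref{lem:grad} with $\epsilon_0=cn^{-2}T^{-8}$ thus supplies each $\tilde g_k$ in $Q=O(\eta^{-1}\log^2(nT/\eta))$ rounds. Running the procedure with horizon $\lfloor T/Q\rfloor$ proves the second bound. If $T<Q$, that bound already follows from Proposition~\ref{prop:share}.
\end{proof}

The additional speed has a price. The share rule never lowers welfare from one round to the next, while the faster rule guarantees only the quality of its final exposure.

\section{Conclusion}

How far Engh's prescription can be improved depends on the number of rounds relative to the logarithm of the catalog size. With few rounds, resetting exposure to observed shares is asymptotically the best that a deterministic designer with those data can guarantee. With many rounds, momentum reduces the loss from order $1/T$ to order $1/T^2$, up to logarithms. In sufficiently large catalogs no further power of $T$ is available.

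The results are worst-case statements, and their constants are large. The hard environments use many states and allow payoff differences to grow with $n$. The lower bounds do not cover randomized designers, or designers who observe states or welfare. Over long horizons, a factor of $\log^2T$ remains open at $\eta=1$, and the gap is wider for $\eta<1$.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aguirre, J., and D. Ostrovskii. 2026. ``Entropy-Smooth Convex Optimization Cannot Be Accelerated.'' Preprint, cited from memory.

Blahut, R. 1972. ``Computation of Channel Capacity and Rate-Distortion Functions.'' \emph{IEEE Transactions on Information Theory} 18.

Chen, G., and M. Teboulle. 1993. ``Convergence Analysis of a Proximal-Like Minimization Algorithm Using Bregman Functions.'' \emph{SIAM Journal on Optimization} 3.

Cover, T. 1984. ``An Algorithm for Maximizing Expected Log Investment Return.'' \emph{IEEE Transactions on Information Theory} 30.

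Csisz\'ar, I., and G. Tusn\'ady. 1984. ``Information Geometry and Alternating Minimization Procedures.'' \emph{Statistics and Decisions}, Supplement 1.

Cutkosky, A. 2019. ``Anytime Online-to-Batch, Optimism and Acceleration.'' \emph{International Conference on Machine Learning}.

Dragomir, R.-A., A. Taylor, A. d'Aspremont, and J. Bolte. 2022. ``Optimal Complexity and Certification of Bregman First-Order Methods.'' \emph{Mathematical Programming} 194.

Engh, C. 2025. ``Rational Inattention to States and Choice Characteristics.'' arXiv:2508.05939.

Hanzely, F., P. Richt\'arik, and L. Xiao. 2021. ``Accelerated Bregman Proximal Gradient Methods for Relatively Smooth Convex Optimization.'' \emph{Computational Optimization and Applications} 79.

Joulani, P., A. Raj, A. Gy\"orgy, and C. Szepesv\'ari. 2020. ``A Simpler Approach to Accelerated Optimization: Iterative Averaging Meets Optimism.'' \emph{International Conference on Machine Learning}.

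Mat\v ejka, F., and A. McKay. 2015. ``Rational Inattention to Discrete Choices: A New Foundation for the Multinomial Logit Model.'' \emph{American Economic Review} 105.

Nemirovski, A., and D. Yudin. 1983. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.

Nesterov, Y. 2004. \emph{Introductory Lectures on Convex Optimization}. Kluwer.

Sims, C. 2003. ``Implications of Rational Inattention.'' \emph{Journal of Monetary Economics} 50.

Zamir, R., and K. Rose. 2001. ``Natural Type Selection in Adaptive Lossy Compression.'' \emph{IEEE Transactions on Information Theory} 47.

Zhao, R. 2023. ``Convergence Rate Analysis of the Multiplicative Gradient Method for PET-Type Problems.'' \emph{Operations Research Letters} 51.

\endgroup
\end{document}
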